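# The Exact Price of Heavy Tails in High-Dimensional Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for one coefficient of a sparse linear regression whose covariates have only $r>2$ moments. Recent guarantees for the debiased lasso under moment hypotheses lose a power of $n$ in the admissible sparsity, for every finite $r$. We determine how much any method must lose. We find the minimax interval length, up to constants, as a function of $r$, the sparsity $s$ of the regression vector and the sparsity $s_\theta$ of the relevant column of the precision matrix. There are two transitions. For $r\geq4$ the rate is the Gaussian one. For $8/3<r<4$, root-$n$ inference beyond $s\asymp\sqrt n/\log p$ is possible exactly when $s\log p\lesssim n^{2-4/r}$ and $s_\theta\log p\lesssim n^{(2r-4)/(3r-4)}$. For $r\le 8/3$ it is impossible, even with known identity covariance and Gaussian errors. Below these thresholds we give asymptotically normal estimators. They run in polynomial time, except possibly within a logarithmic factor of one threshold.

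**Keywords:** Heavy tails · High dimension · Confidence intervals · Minimax rates

## 1 Introduction

Inference on a single regression coefficient is a basic task when the number $p$ of covariates exceeds the sample size $n$. The debiased lasso of Zhang & Zhang [1], van de Geer et al. [2] and Javanmard & Montanari [3] gives intervals of length $O(n^{-1/2})$ when the regression vector has $s=o(\sqrt n/\log p)$ nonzero entries.

For Gaussian designs this condition is well understood. Cai & Guo [4] showed that it cannot be improved for an unknown covariance matrix, and that $s$ can reach order $n/\log p$ when the covariance is known. It is in fact enough that the relevant column $\theta$ of the precision matrix has $s_\theta=o(\sqrt n/\log p)$ nonzero entries [5, 6, 7]. Bradic et al. [8] obtain an analogous result in a non-Gaussian partially linear model, with sparsity imposed on the conditional mean of the target covariate.

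Less is known for heavy tails. Caner & Kock [9] give sufficient conditions for inference under finite moments, and Lim et al. [10] do so for sub-Weibull designs. Zhou et al. [11] allow fewer than four design moments, but study estimation of the whole vector. Our starting point is the work of Voltarelli & Oliveira [12]. They prove asymptotic normality of the standardized debiased lasso when
$$s=o\big(n^{1/2-1/q-1/r}/\log p\big),\tag{1}$$
together with a sparsity condition on $\theta$. Here $q$ and $r$ are moment indices of the errors and the design, and the design is assumed to have more than four moments. They describe the loss in the exponent as the price of heavy tails. This leaves open whether the price is intrinsic, and whether the larger Gaussian range of sparsities survives at all.

We answer both questions. Our contributions are as follows.

- We determine the minimax length of a confidence interval for every $r>2$ and every $s_\theta$, with $s$ up to order $n/\log p$ and no logarithmic gaps. The errors need only a bounded conditional variance.
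- We show that four design moments make heavy tails free. A polynomial-time estimator has the same limit law as in [12] for $s=o(n/\log p)$ and $s_\theta=o(\sqrt n/\log p)$. Moreover, for every $r>2$, the condition $s=o(\sqrt n/\log p)$ suffices for root-$n$ inference with no sparsity of $\theta$.
- We show that below four moments a polynomial price is unavoidable, in both $s$ and $s_\theta$. At $r\le8/3$, even exact knowledge of the covariance does not enlarge the root-$n$ region.

The lower bounds come from the fact that a small fraction of large rows can carry a substantial part of the covariance. A sparse precision column then says little about the correlations in typical rows. Hiding a moment in a rare event is familiar from mean estimation [13, 14], and hiding a sparse direction among Gaussian coordinates is the method of [4, 15]. We combine the two. In two of our constructions the large rows are observed, and can be polynomially many, but their correlations cannot be located.

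Section 2 fixes notation and Section 3 describes the estimators. Section 4 discusses the assumptions, and Section 5 states the results. All proofs are in Appendix A.

## 2 Definitions and notation

### 2.1 Basic notation

We write $e_j$ for the canonical basis vectors of $\mathbb R^p$ and $\|z\|_0$ for the number of nonzero entries of $z$. The vector $[z]_k$ keeps the $k$ largest entries of $z$ in absolute value and sets the others to zero. Let $\|z\|_{(k)}=\|[z]_k\|_2$, so that $\|z\|_{(1)}=\|z\|_\infty$. For $l\ge k$, and for every $l$-sparse $z^*$,
$$\|z\|_{(l)}\le\sqrt{l/k}\,\|z\|_{(k)},\qquad \|[z]_l-z^*\|_2\le2\|z-z^*\|_2.\tag{2}$$
Clipping at level $U$ is denoted by $\psi_U(a)=\operatorname{sign}(a)\min\{|a|,U\}$.

The letters $c,C$ denote positive constants that depend only on the parameters listed in the headings of the assumptions. They may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

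### 2.2 Clipped exponential weights

Let $\mathcal U_k$ be a symmetric set of $k$-sparse unit vectors that contains a $1/2$-net of the unit sphere of each $k$-dimensional coordinate subspace. We take $\mathcal U_1=\{\pm e_j\}$. By the volumetric bound, $\mathcal U_k$ can be chosen so that
$$|\mathcal U_k|\le 2(5p)^k\le p^{3k},\qquad \|z\|_{(k)}\le2\max_{u\in\mathcal U_k}u^Tz.$$

A *run* takes $m$ observations, an integer $k$, numbers $R,\lambda>0$ and a score $g(x,y;b)\in\mathbb R^p$. It sets $U=\lambda m/(k\log p)$ and $S_0\equiv0$. For $i=1,\dots,m$ it computes
$$b_i=R\,\frac{\sum_{u\in\mathcal U_k}u\,e^{S_{i-1}(u)/U}}{\sum_{u\in\mathcal U_k}e^{S_{i-1}(u)/U}},\qquad S_i(u)=S_{i-1}(u)+\psi_U\big(u^Tg(X_i,Y_i;b_i)\big).\tag{3}$$
A bar denotes an average over the run, as in $\bar b=m^{-1}\sum_ib_i$. For $k=1$ a run takes polynomial time.

This is the exponentiated gradient method [16] with clipping, in the spirit of [17]. We will restart it with shrinking radii as in [18, 19]. We also use it to make a population score small, an idea taken from defensive forecasting and online multicalibration [20, 21].

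## 3 Debiased estimators

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ with
$$Y=X^T\beta^0+\epsilon,\qquad \Sigma=\mathbb E XX^T,\qquad\theta=\Sigma^{-1}e_1.$$
The target is $\beta_1^0$. Given a moment order $r>2$ and sparsity bounds $s,s_\theta$ for $\beta^0,\theta$, put
$$\kappa=\min\Big\{1-\frac2r,\ \frac12\Big\},\qquad\alpha=\frac{s\log p}n,\qquad\pi=\frac{s_\theta\log p}n.$$
We write $\alpha_N,\pi_N$ for the same ratios with $N$ in place of $n$.

The first $N\le n/2$ observations produce a vector $\hat\beta$ and a weight function $\hat w$. Let $\mathbb P'$ denote the average over the other $n'=n-N$ observations. Our estimator is
$$\hat\beta^u=\hat\beta_1+\mathbb P'\big[\hat w(X)(Y-X^T\hat\beta)\big].$$
Set $\Delta=\beta^0-\hat\beta$. With expectations taken conditionally on the training data,
$$\hat\beta^u-\beta_1^0=\underbrace{\mathbb P'[\hat w(X)\epsilon]}_{Z}+\underbrace{(\mathbb P'-\mathbb E)[\hat w(X)X^T\Delta]}_{R_1}+\underbrace{(\mathbb E[\hat w(X)X]-e_1)^T\Delta}_{R_2}.\tag{4}$$

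We use two choices of $(\hat\beta,\hat w)$. Both are built in Appendix A from a standardized lasso followed by runs of (3). With probability at least $1-C\alpha_N$, they have the following properties.

*Method 1.* The vector $\hat\beta$ is $s$-sparse, and
$$\|\Delta\|_2\lesssim\sqrt{\alpha_N},\qquad\sup_x|\hat w(x)|\lesssim1,\qquad\|\mathbb E[\hat w(X)X]-e_1\|_\infty\lesssim\sqrt{\log p/N}.\tag{5}$$

*Method 2.* Here $\pi_N\le c$, and $\hat w(x)=x^T\hat\theta$ with $\hat\theta$ an $s_\theta$-sparse vector. We have
$$\|\Delta\|_2\lesssim\sqrt{\alpha_N},\qquad\|\hat\theta-\theta\|_2\lesssim\pi_N^\kappa,\qquad\|\Sigma\Delta\|_{(s_\theta)}\lesssim\sqrt{\pi_N}+\sqrt{\alpha_N}\,\pi_N^\kappa.\tag{6}$$

The last bound in (6) is a population version of the lasso's optimality conditions. It allows $s$ to exceed $\sqrt n$ without Gaussianity, and without a model for the conditional mean of the first covariate.

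## 4 Assumptions

The dimension, the sparsities and the distribution may depend on $n$. The parameters in parentheses may not.

**Assumption 1** ($r,K$). We have $r>2$ and $K\ge2\sqrt r$. For every $z\in\mathbb R^p$,
$$K^{-1}\|z\|_2\le\|X^Tz\|_{L^2}\le\|X^Tz\|_{L^r}\le K\|z\|_2.$$

This is the eigenvalue condition of [4, 7], with Gaussianity replaced by a single moment bound. The restriction on $K$ ensures that the class contains our examples. The paper [12] needs more moments, but it permits a singular $\Sigma$, which we do not.

**Assumption 2.** Almost surely, $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le1$.

The errors may be heteroskedastic and asymmetric. Any other known bound on the variance reduces to this one by scaling.

**Assumption 3** ($\nu$). We have $\|\beta^0\|_0\le s$ and $\|\theta\|_0\le s_\theta$, where $s\ge3$ and $2\le s_\theta\le p$. Moreover $p\ge\max\{n,s^{2+\nu}\}$ for some $\nu>0$, and $\alpha\le c_*$ for a sufficiently small $c_*=c_*(r,K,\nu)>0$.

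The choice $s_\theta=p$ leaves $\theta$ unrestricted. The condition $p\ge s^{2+\nu}$ also appears in [4], and we use it only for the lower bounds. The last assumption is needed only for the central limit theorem.

**Assumption 4** ($q$). For some $q>2$, almost surely $\mathbb E[\epsilon^2\mid X]\ge K^{-2}$ and $\mathbb E[|\epsilon|^q\mid X]\le K^q$.

## 5 Main result

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and let $\mathcal P_I$ be its subset with $\Sigma=I$. For a class $\mathcal Q$, define
$$\mathcal L(\mathcal Q)=\inf_{\hat I}\ \sup_{P\in\mathcal Q}\mathbb E_P|\hat I|.$$
The infimum is over intervals $\hat I$ that contain $\beta_1^0$ with probability at least $0.95$ under every $P\in\mathcal Q$.

**Theorem 1.** *Let*
$$\mathcal B=\sqrt\alpha\,n^{-\kappa}+\pi^{1/2+\kappa}+\sqrt\alpha\,\pi^{2\kappa}.$$
*Then*
$$\mathcal L(\mathcal P)\asymp\frac1{\sqrt n}+\min\{\alpha,\mathcal B\},\qquad\mathcal L(\mathcal P_I)\asymp\frac1{\sqrt n}+\min\{\alpha,\sqrt\alpha\,n^{-\kappa}\}.$$
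*The lower bounds hold even if the covariates are centered with unit variances and $\epsilon$ is standard normal and independent of $X$.*

For $r\ge4$ the first formula reduces to the Gaussian rate $n^{-1/2}+\min\{s,s_\theta\}\log p/n$. In general it gives the following criterion.

**Corollary 1.** *We have $\mathcal L(\mathcal P)=O(n^{-1/2})$ if and only if the corresponding condition below holds.*

| Design moments | Condition for root-$n$ inference |
|---|---|
| $2<r\le8/3$ | $s\log p=O(\sqrt n)$ |
| $8/3<r<4$ | $s\log p=O(\sqrt n)$, or both $s\log p=O(n^{2-4/r})$ and $s_\theta\log p=O(n^{(2r-4)/(3r-4)})$ |
| $r\ge4$ | $\min\{s,s_\theta\}\log p=O(\sqrt n)$ |

*In the middle row, the alternative that holds may depend on $n$.*

*Proof.* We have $\alpha=O(n^{-1/2})$ exactly when $s\log p=O(\sqrt n)$. The first two terms of $\mathcal B$ are $O(n^{-1/2})$ exactly when $s\log p=O(n^{2\kappa})$ and $s_\theta\log p=O(n^{2\kappa/(1+2\kappa)})$. The latter condition gives $\pi^2=O(1/n)$, so the third term is then at most of the order of the first. Finally, $2\kappa\le1/2$ exactly when $r\le8/3$. ∎

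With three moments, for example, going beyond $s\log p\asymp\sqrt n$ requires $s\log p\lesssim n^{2/3}$ and $s_\theta\log p\lesssim n^{2/5}$. Below the thresholds we also obtain exact asymptotic coverage.

**Theorem 2.** *Let Assumptions 1–4 hold. For Method 1, suppose that $s=o(\sqrt n/\log p)$. For Method 2, suppose that*
$$s=o\big(n^{2\kappa}/\log p\big),\qquad s_\theta=o\big(n^{2\kappa/(1+2\kappa)}/\log p\big).$$
*Let $n/N\to\infty$ sufficiently slowly, and set $\hat V=\mathbb P'[\hat w(X)^2(Y-X^T\hat\beta)^2]$. Then $\hat V=O_p(1)$ and*
$$\sqrt{n/\hat V}\,(\hat\beta^u-\beta_1^0)\xrightarrow{d}\mathcal N(0,1).$$
*For Method 2 we also have*
$$\hat\beta^u-\beta_1^0=\frac1n\sum_{i=1}^nX_i^T\theta\,\epsilon_i+o_p(n^{-1/2}).\tag{7}$$
*Method 1 runs in polynomial time. So does Method 2 if $r\ge4$ or $s=o(n^{2\kappa}/\log^2p)$.*

**Remark 1.** Neither loss in the exponent of (1) is necessary under these assumptions. The influence function in (7) is the one obtained in [12]. For homoskedastic errors it gives the efficient variance $\theta_1\mathbb E\epsilon^2$ of [2].

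**Remark 2.** The proof of (7) uses only three properties of the errors: $\mathbb E[X\epsilon]=0$, $\mathbb E\epsilon^2\le1$ and $\mathbb E[(X^Tz)^2\epsilon^2]\le K^2\|z\|_2^2$ for all $z$. Under these conditions, (7) also holds for the best linear predictor in a misspecified model.

**Remark 3.** The estimators use $r,K,s,s_\theta$ as inputs, and we have not optimized their constants. Outside the cases listed in Theorem 2, our upper bounds may use dictionaries $\mathcal U_k$ of exponential size. We do not claim that the whole rate in Theorem 1 is attainable in polynomial time.

## A Appendix

In Sections A.1–A.4 we replace $r$ by $\min\{r,4\}$, so that $\kappa=1-2/r$. Each of Lemmas 1 and 4–7 uses its own block of $N_0=\lfloor N/5\rfloor$ training observations, and we condition on the blocks used earlier. We assume $\alpha_N\le c$, and also $\pi_N\le c$ in Lemmas 6 and 7. "With high probability" means with probability at least $1-C\alpha_N$.

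### A.1 Standardized lasso

We first reduce to a bounded regression vector. The proof combines the small-ball method [22] with an $\ell^1$ form of the transfer principle of [23].

By Assumption 1 and the Paley–Zygmund inequality, there is a constant $c_0>0$ such that
$$\mathbb P\big(|X^Tz|\ge c_0\|z\|_2\big)\ge2c_0\qquad\text{for all }z.\tag{8}$$
Let $\mathbf X,\mathbf Y,\boldsymbol\epsilon$ be the design matrix, responses and errors of the first block. Define
$$\hat\sigma_j^2=N_0^{-1}\sum_iX_{ij}^2,\qquad\|z\|_{\hat\sigma}=\sum_j\hat\sigma_j|z_j|,\qquad k_0=\lfloor c_1N_0/\log p\rfloor,$$
where $c_1$ is a small constant.

**Lemma 1.** *Let $\check\beta$ minimize $N_0^{-1}\|\mathbf Y-\mathbf Xb\|_1+k_0^{-1/2}\|b\|_{\hat\sigma}$ over $b$. With high probability, $\|[\check\beta]_s-\beta^0\|_2\le\rho_0:=16/c_0^2$.*

*Proof.* The sets $\{x:|x^Tz|\ge c_0\|z\|_2\}$ with $\|z\|_0\le k_0$ form a union of at most $p^{k_0}$ classes, each of VC dimension $O(k_0)$. The whole class therefore has VC dimension $O(k_0\log p)$.

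For a class of VC dimension $d$, the expected uniform deviation of empirical frequencies is $O(\sqrt{d/N_0})$ [24, Chapter 13]. Combine this with (8) and the bounded differences inequality. For small $c_1$, with probability at least $1-e^{-cN_0}$,
$$N_0^{-1}\|\mathbf Xz\|_1\ge c_0^2\|z\|_2\qquad\text{whenever }\|z\|_0\le k_0.$$
On this event every $\hat\sigma_j$ is positive.

For an arbitrary $z\ne0$, let $\tilde z$ be the average of $k_0$ independent vectors, each equal to $\|z\|_{\hat\sigma}\operatorname{sign}(z_j)e_j/\hat\sigma_j$ with probability $\hat\sigma_j|z_j|/\|z\|_{\hat\sigma}$. Then $\tilde z$ is $k_0$-sparse with mean $z$, and $N_0^{-1}\|\mathbf X(\tilde z-z)\|_2^2$ has mean at most $\|z\|_{\hat\sigma}^2/k_0$. The triangle and Jensen inequalities give
$$N_0^{-1}\|\mathbf Xz\|_1+k_0^{-1/2}\|z\|_{\hat\sigma}\ge c_0^2\|z\|_2.$$

Now take $z=\check\beta-\beta^0$, and let $J$ be the support of $\beta^0$. By optimality of $\check\beta$, the left side is at most $2N_0^{-1}\|\boldsymbol\epsilon\|_1+2k_0^{-1/2}\|z_J\|_{\hat\sigma}$. Hence
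$$c_0^2\|z\|_2\le2N_0^{-1}\|\boldsymbol\epsilon\|_1+2\|z\|_2\Big(k_0^{-1}\sum_{j\in J}\hat\sigma_j^2\Big)^{1/2}.$$
By Chebyshev's inequality, $N_0^{-1}\|\boldsymbol\epsilon\|_1\le2$ except with probability $1/N_0$. By Markov's inequality, the square root is at most $c_0^2/4$ except with probability $Cs/k_0\le C\alpha_N$. Thus $\|z\|_2\le8/c_0^2$, and (2) finishes the proof. ∎

### A.2 Properties of a run

Let $\phi(a)=\min\{a^2,U|a|\}$. For a run of (3), define
$$h(b)=\mathbb Eg(X,Y;b),\qquad V(b)=\max_{u\in\mathcal U_k}\mathbb E\phi\big(u^Tg(X,Y;b)\big).$$
Write $h_i=h(b_i)$ and $V_i=V(b_i)$.

**Lemma 2.** *With probability at least $1-2p^{-3}$,*
$$\frac12\|\bar h\|_{(k)}\le\frac1m\sum_{i=1}^m\Big(\frac{b_i^Th_i}R+\frac{4V_i}U\Big)+12\lambda.$$

*Proof.* Let $d=3k\log p$ and $\xi_i(u)=S_i(u)-S_{i-1}(u)$, and let $\mathbb E_{i-1}$ denote expectation given the past. We have $\psi_U(a)^2\le\phi(a)$ and $|a-\psi_U(a)|\le\phi(a)/U$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
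$$\mathbb E_{i-1}e^{\pm\xi_i(u)/U}\le1\pm\frac{u^Th_i}U+\frac{2V_i}{U^2}.\tag{9}$$

Let $W_i=|\mathcal U_k|^{-1}\sum_ue^{S_i(u)/U}$. Average (9), with the plus sign, using the weights that define $b_i$. This gives
$$\mathbb E_{i-1}W_i\le W_{i-1}\exp\Big(\frac{b_i^Th_i}{RU}+\frac{2V_i}{U^2}\Big).$$
Apply Markov's inequality to the resulting supermartingale, and use $|\mathcal U_k|\le e^d$. Except with probability $e^{-d}$,
$$\max_uS_m(u)\le2Ud+\sum_i\Big(\frac{b_i^Th_i}R+\frac{2V_i}U\Big).$$

By (9) with the minus sign, $\exp\{-S_m(u)/U+\sum_i(u^Th_i/U-2V_i/U^2)\}$ has mean at most one for each $u$. Markov's inequality and a union bound show that, except with probability $e^{-d}$,
$$m\,u^T\bar h\le S_m(u)+2Ud+\sum_i\frac{2V_i}U\qquad\text{for all }u\in\mathcal U_k.$$
Combine the two bounds, and note that $4Ud/m=12\lambda$. ∎

We use at most $p+C\log N$ runs in total. Since $p\ge N$, their failure probabilities sum to at most $C\alpha_N$.

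**Lemma 3.** *Let $z^*,z^0$ be $l$-sparse vectors with $\|z^*-z^0\|_2\le\rho$, and let $k\le l$. Set*
$$\Delta(b)=z^*-z^0-b,\qquad Q(b)=1+\|\Delta(b)\|_2^2/\rho^2.$$
*Consider a run with $R=2\rho\sqrt{2l/k}$ and $\lambda=c_2\rho^2/R$, where $c_2=(17K)^{-2}$. Suppose that for all $b\in R\operatorname{conv}(\mathcal U_k)$,*

*(a) $V(b)\le\lambda U\,Q(b)$;*

*(b) $\Delta(b)^Th(b)\ge K^{-2}\|\Delta(b)\|_2^2-c_2\rho^2Q(b)$.*

*Then $\|[z^0+\bar b]_l-z^*\|_2\le\rho/2$ with probability at least $1-2p^{-3}$.*

*Proof.* Let $\delta=z^*-z^0$ and $D=m^{-1}\sum_i\|\Delta(b_i)\|_2^2$. Since $b_i=\delta-\Delta(b_i)$, Lemma 2 and (a) give
$$\frac R2\|\bar h\|_{(k)}+\frac1m\sum_i\Delta(b_i)^Th_i\le\delta^T\bar h+16R\lambda(1+D/\rho^2).$$
By (2), $\delta^T\bar h\le\rho\|\bar h\|_{(2l)}\le(R/2)\|\bar h\|_{(k)}$. Condition (b) now yields $K^{-2}D\le17c_2(\rho^2+D)$, that is, $D\le\rho^2/16$. By convexity $\|z^0+\bar b-z^*\|_2\le\rho/4$, and (2) gives the claim. ∎

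When checking (a), we will use that $\lambda\asymp\rho\sqrt{k/l}$ and $\lambda U\asymp\rho^2m/(l\log p)$ in this lemma.

### A.3 Construction of the two methods

**Lemma 4.** *In polynomial time one can construct functions $\hat w_1,\dots,\hat w_p$, bounded by $c_0^{-2}$, such that with high probability*
$$\max_j\|\mathbb E[\hat w_j(X)X]-e_j\|_\infty\lesssim\sqrt{\log p/N}.$$

*Proof.* For each $j$, make a run on the same block with $m=N_0$, $k=R=1$, $\lambda=\sqrt{\log p/m}$ and
$$g(x,y;b)=e_j-c_0^{-2}x\operatorname{sign}(x^Tb).$$
By (8), $b^Th(b)=e_j^Tb-c_0^{-2}\mathbb E|X^Tb|\le0$. Also $V(b)\le C$ and $U=1/\lambda$. Lemma 2 therefore gives $\|\bar h\|_\infty\le C\lambda$. Set
$$\hat w_j(x)=\frac1{c_0^2m}\sum_i\operatorname{sign}(x^Tb_i).$$
Then $\bar h=e_j-\mathbb E[\hat w_j(X)X]$. ∎

Next consider the least squares score centered at a vector $z^0$,
$$g(x,y;b)=x\big(y-x^T(z^0+b)\big).\tag{10}$$
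Use the notation $\Delta(b),Q(b)$ of Lemma 3 with $z^*=\beta^0$. Then $h(b)=\Sigma\Delta(b)$ and $u^Tg=(X^Tu)\epsilon+(X^Tu)(X^T\Delta(b))$. We have
$$\phi(a+a')\le4\phi(a)+4\phi(a'),\qquad\phi(a)\le\min\{a^2,\ U^{2-r/2}|a|^{r/2}\}.$$
Hence $V(b)\le4(K^2+K^rU^{2-r/2}\rho^{r/2})Q(b)$. Substituting $U=\lambda m/(k\log p)$, we find a constant $C_0$ such that
$$\lambda\ge C_0\Big[\Big(\frac{k\log p}m\Big)^{1/2}+\rho\Big(\frac{k\log p}m\Big)^\kappa\Big]\quad\Longrightarrow\quad V(b)\le\lambda UQ(b)\ \text{ for all }b.\tag{11}$$

**Lemma 5.** *There is an $s$-sparse estimator $\tilde\beta$ with $\|\tilde\beta-\beta^0\|_2\lesssim\sqrt{\alpha_N}$ with high probability. It can be computed in polynomial time if either*

*(i) $s^{1/(2\kappa)}\log p\,\log(1/\alpha_N)\le cN$, or*

*(ii) $s\sqrt{\log p/N}\le c$.*

*Proof.* Start from the estimator of Lemma 1. Apply Lemma 3 repeatedly with $l=s$ and $\rho=\rho_0,\rho_0/2,\rho_0/4,\dots$, using fresh observations at each stage and the score (10). Condition (b) follows from Assumption 1. By (11), condition (a) holds once
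$$m\ge C\big[s\rho^{-2}+k(s/k)^{1/(2\kappa)}\big]\log p.$$
Take $k=s$. Then $m=\lceil Cs\rho^{-2}\log p\rceil$ suffices. These sizes grow geometrically, so $N_0$ observations bring $\rho$ down to $C\sqrt{\alpha_N}$.

Under (i), take $k=1$ instead. There are $O(\log(1/\alpha_N))$ stages, so the additional observations also fit in the block.

Under (ii), take $k=1$ and replace the leading factor $x$ in (10) by the vector $(\hat w_j(x))_{j\le p}$ from Lemma 4. Then $V(b)\le C(1+\|\Delta(b)\|_2^2)\le CQ(b)$, so (a) holds for $m\ge Cs\rho^{-2}\log p$. By Assumption 2, $h(b)=M\Delta(b)$, where all entries of $M-I$ are $O(\sqrt{\log p/N})$. Since $\|\Delta(b)\|_1\le C\rho\sqrt s$,
$$\Delta(b)^Th(b)\ge\|\Delta(b)\|_2^2-Cs\rho^2\sqrt{\log p/N}.$$
This gives (b). ∎

Method 1 takes $\hat\beta=\tilde\beta$ and $\hat w=\hat w_1$, and (5) follows. Method 2 needs two more steps.

**Lemma 6.** *In polynomial time one can construct an $s_\theta$-sparse $\hat\theta$ with $\|\hat\theta-\theta\|_2\lesssim\pi_N^\kappa$ with high probability.*

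*Proof.* Apply Lemma 3 repeatedly with $z^*=\theta$, $l=s_\theta$ and $k=1$. Start from $z^0=0$ and $\rho=K^2\ge\|\theta\|_2$. Writing $z=z^0+b$, use the score
$$g(x,y;b)=e_1-x\,\psi_{\zeta\|z\|_2}(x^Tz),$$
where $\zeta\ge1$ is chosen below. For real $a$,
$$|a-\psi_\zeta(a)|\le\zeta^{2-r}|a|^{r-1},\qquad\psi_\zeta(a)^2\le\zeta^{4-r}|a|^{r-2}.$$
Hölder's inequality and Assumption 1 give
$$\|h(b)-\Sigma\Delta(b)\|_2\le K^r\zeta^{2-r}\|z\|_2,\qquad V(b)\le2+2K^r\zeta^{4-r}\|z\|_2^2.$$

Since $\rho\le K^2$, we have $\|z\|_2\le CQ(b)^{1/2}$. Also $\|\Delta(b)\|_2\le\rho Q(b)^{1/2}$. Thus (b) holds if $\zeta^{2-r}=c\rho$ with $c$ small. With this choice, (a) holds once
$$m\ge Cs_\theta\log p\ \rho^{-2-(4-r)/(r-2)}=Cs_\theta\log p\ \rho^{-1/\kappa}.$$
These sizes grow geometrically, so the block brings $\rho$ down to $C\pi_N^\kappa$. ∎

**Lemma 7.** *There is an estimator $\hat\beta$ such that, with high probability,*
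$$\|\hat\beta-\beta^0\|_2\lesssim\sqrt{\alpha_N},\qquad\|\Sigma(\hat\beta-\beta^0)\|_{(s_\theta)}\lesssim\sqrt{\pi_N}+\sqrt{\alpha_N}\,\pi_N^\kappa.$$
*If $s\log p\le N^{2\kappa}$, it can be computed from $\tilde\beta$ in polynomial time.*

*Proof.* Let $z^0=\tilde\beta$, and let $\rho=C\sqrt{\alpha_N}$ be the error bound from Lemma 5. Make one run with the score (10) and $m=N_0$. Take $\lambda$ equal to the threshold in (11), and $R=\rho^2/(64K^2\lambda)$.

With $\delta=\beta^0-\tilde\beta$, the Cauchy–Schwarz inequality gives
$$b^Th(b)=\delta^T\Sigma\Delta(b)-\Delta(b)^T\Sigma\Delta(b)\le\tfrac12K^2\rho^2-\tfrac12K^{-2}\|\Delta(b)\|_2^2.$$
Let $D=m^{-1}\sum_i\|\Delta(b_i)\|_2^2$. By Lemma 2 and (11),
$$\tfrac12\|\Sigma(\delta-\bar b)\|_{(k)}\le32K^4\lambda-32\lambda D/\rho^2+16\lambda(1+D/\rho^2).$$
It follows that $D\le3K^4\rho^2$ and $\|\Sigma(\delta-\bar b)\|_{(k)}\le96K^4\lambda$. Set $\hat\beta=\tilde\beta+\bar b$. The choice $k=s_\theta$ gives both claims.

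If $s\log p\le N^{2\kappa}$, take $k=1$ instead. Then
$$\sqrt{\alpha_N}\,(\log p/N)^\kappa\le N^{-1/2}(\log p)^\kappa\le\sqrt{\log p/N}.$$
So $\lambda\lesssim\sqrt{\log p/N}$, and (2) gives $\|\Sigma(\delta-\bar b)\|_{(s_\theta)}\lesssim\sqrt{\pi_N}$. ∎

Method 2 takes $\hat\theta$ from Lemma 6 and $\hat\beta$ from Lemma 7. This proves (6).

### A.4 Upper bounds and asymptotic convergence

We condition on training data for which (5) or (6) holds, and bound the terms in (4). For both methods, $Z$ is centered with variance $O(1/n)$.

For Method 1, the weight is bounded and $\|\Delta\|_1\le\sqrt{2s}\|\Delta\|_2$. Therefore
$$\mathbb E|R_1|\lesssim\sqrt{\alpha_N/n},\qquad|R_2|\lesssim\alpha_N.\tag{12}$$

For Method 2, the variable $\hat w(X)X^T\Delta$ has $L^{r/2}$ norm $O(\sqrt{\alpha_N})$. The von Bahr–Esseen inequality [25] states that $\mathbb E|\sum_i\xi_i|^a\le2\sum_i\mathbb E|\xi_i|^a$ for independent centered $\xi_i$ and $1\le a\le2$. We apply it to $R_1$ with $a=r/2$. Also $R_2=(\hat\theta-\theta)^T\Sigma\Delta$, and $\hat\theta-\theta$ is $2s_\theta$-sparse. By (2) and (6),
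$$\mathbb E|R_1|\lesssim\sqrt{\alpha_N}\,n^{-\kappa},\qquad|R_2|\lesssim\pi_N^\kappa\big(\sqrt{\pi_N}+\sqrt{\alpha_N}\,\pi_N^\kappa\big).\tag{13}$$

*Proof of the upper bounds in Theorem 1.* Take $N=\lfloor n/2\rfloor$. Use Method 1 if $\alpha\le\mathcal B$, and Method 2 otherwise. In the second case $\pi<\alpha$, so Lemmas 6 and 7 apply. The training stage fails with probability at most $C\alpha\le0.01$. By (12), (13) and Markov's inequality, the interval
$$\hat\beta^u\pm C\big(n^{-1/2}+\min\{\alpha,\mathcal B\}\big)$$
has coverage at least $0.95$.

On $\mathcal P_I$ we may also use $\hat\beta=\tilde\beta$ and $\hat w(x)=e_1^Tx$. Then $R_2=0$ and $\mathbb E|R_1|\lesssim\sqrt\alpha\,n^{-\kappa}$. The better of this choice and Method 1 gives the second upper bound. ∎

*Proof of Theorem 2.* The hypotheses give $\alpha=o(n^{-1/2})$ for Method 1. For Method 2 they give $\mathcal B=o(n^{-1/2})$, as in the proof of Corollary 1. Replacing $\alpha,\pi$ by $\alpha_N,\pi_N$ increases these quantities by a factor of at most $(n/N)^{3/2}$. If $n/N\to\infty$ slowly enough, then $\alpha_N\to0$, and (12) and (13) give $R_1+R_2=o_p(n^{-1/2})$.

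Let $v_n=\mathbb E[\hat w(X)^2\epsilon^2]$. For both methods $\mathbb E[\hat w(X)e_1^TX]=1+o(1)$. The Cauchy–Schwarz inequality and Assumption 4 then give $v_n\ge c$. Moreover $\mathbb E|\hat w(X)\epsilon|^{\min\{q,r\}}\le C$, so $v_n\le C$. By Lyapunov's theorem and the von Bahr–Esseen inequality,
$$\sqrt{n'/v_n}\,Z\xrightarrow d\mathcal N(0,1),\qquad\mathbb P'[\hat w(X)^2\epsilon^2]=v_n+o_p(1).$$

To handle $\hat V$, put $\xi_i=\hat w(X_i)X_i^T\Delta$ for $i>N$. The triangle inequality gives
$$\Big|\hat V^{1/2}-\big(\mathbb P'[\hat w(X)^2\epsilon^2]\big)^{1/2}\Big|\le\Big(\frac1{n'}\sum_i\xi_i^2\Big)^{1/2}.$$
For Method 1 the right side is $O_p(\sqrt{\alpha_N})$. For Method 2 it is at most
$$(n')^{-1/2}\Big(\sum_i|\xi_i|^{r/2}\Big)^{2/r}=O_p\big(n^{1/2-\kappa}\sqrt{\alpha_N}\big)=o_p(1).$$
Hence $\hat V=v_n+o_p(1)$. Since $n'/n\to1$, the normal limit follows.

For (7), replacing $\hat\theta$ by $\theta$ changes $Z$ by $O_p(\pi_N^\kappa n^{-1/2})$. Replacing $\mathbb P'$ by the full sample average then changes it by $O_p(\sqrt N/n)$. Both changes are $o_p(n^{-1/2})$.

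It remains to check the running time, again with $n/N$ growing slowly. Method 1 satisfies condition (ii) of Lemma 5. Method 2 satisfies $s\log p\le N^{2\kappa}$, as required in Lemma 7. It also satisfies condition (i) of Lemma 5 in the two stated cases. When $\kappa=1/2$, this is because $\alpha_N\log(1/\alpha_N)\to0$. In the other case, $\log(1/\alpha_N)\le\log p$ and
$$s^{1/(2\kappa)}\log^2p\le(s\log^2p)^{1/(2\kappa)}=o(N).\qquad∎$$

### A.5 Lower bounds

Assumption 3 forces $n$ and $p$ to be large when $c_*$ is small. For a set $J$ of coordinates, a *random $k$-direction in $J$* is $k^{-1/2}$ times the indicator vector of a uniformly chosen $k$-subset of $J$.

The next lemma extends the chi-square calculation of [4, 15] to rows of two types. It depends only on the average signal-to-noise ratio, so a rare type of row may be very informative.

**Lemma 8.** *Let $|J|\ge p/3$ and $k\le s$, and let $v$ be a random $k$-direction in $J$. Given $v$, draw $n$ independent copies of $(H,W,Z)$, where $H\in\{0,1\}$ and $Z\in\mathbb R^J$. Assume that:*

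- *the law of $(H,W,v^TZ)$ does not depend on $v$;*
- *given $H$, the vector $(W,v^TZ)$ is centered Gaussian and $v^TZ$ has variance one;*
- *$(I-vv^T)Z$ is standard Gaussian on $v^\perp$ and independent of $(H,W,v^TZ)$.*

*Let $\Lambda=\mathbb E[\operatorname{Var}(v^TZ\mid W,H)^{-1}-1]$ and $c_\nu=\nu/(4+2\nu)$. Suppose that $n\Lambda\le c_\nu k\log p$. Then the law of the sample, averaged over $v$, is within total variation $1/10$ of the law in which each $Z$ is replaced by an independent $\mathcal N(0,I)$ vector.*

*Proof.* Write $\mathbb E[v^TZ\mid W,H]=\varrho_H\xi$, where $\varrho_H\in[0,1)$ and $\xi$ is standard normal given $H$. Then $\Lambda=\mathbb E[\varrho_H^2/(1-\varrho_H^2)]$.

Let $\mathbb E_0$ denote expectation under the second law. By Mehler's formula, the likelihood ratio of one observation is
$$L_v=\sum_{j\ge0}\varrho_H^j\,\mathsf h_j(\xi)\,\mathsf h_j(v^TZ),$$
where the $\mathsf h_j$ are the orthonormal Hermite polynomials. For two directions with $a=v^Tv'\in[0,1]$,
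$$\mathbb E_0L_vL_{v'}=\mathbb E\frac1{1-a\varrho_H^2}\le1+a\Lambda.$$

For independent $v,v'$, the overlap $O=k\,v^Tv'$ is hypergeometric. Its exponential moments are at most those of a binomial variable with parameters $(k,k/|J|)$ [26, Theorem 4]. Since $k^2\le p^{1-2c_\nu}$, the chi-square divergence between the two laws satisfies
$$1+\chi^2\le\mathbb Ee^{n\Lambda O/k}\le\mathbb Ep^{c_\nu O}\le\exp(3k^2p^{c_\nu-1})\le\exp(3p^{-c_\nu}).$$
The total variation distance is at most $\sqrt{\chi^2}/2$, which is below $1/10$ for large $p$. ∎

*Proof of the lower bounds in Theorem 1.* The proof has five steps.

**1. Reduction to testing.** Suppose that two priors on the class have $\beta_1^0=-\tau$ and $\beta_1^0=\tau$, and that their mixture laws are within total variation $1/2$. Under the first mixture, a valid interval contains both $-\tau$ and $\tau$ with probability at least $0.4$. Hence $\mathcal L\ge0.8\tau$.

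Take $X\sim\mathcal N(0,I)$, standard normal errors and $\beta^0=\pm e_1/(2\sqrt n)$. Pinsker's inequality gives $\mathcal L\gtrsim n^{-1/2}$ for both classes.

For the remaining terms, set
$$k=\lfloor(s-1)/2\rfloor,\qquad k'=\min\{k,s_\theta-1\},\qquad\alpha'=\frac{k\log p}n,\qquad\pi'=\frac{k'\log p}n.$$
Then $\alpha'\asymp\alpha$ and $\pi'\asymp\min\{\alpha,\pi\}$. Replacing $\pi$ by $\min\{\alpha,\pi\}$ does not change $\min\{\alpha,\mathcal B\}$, because $\alpha^{1/2+\kappa}\ge\alpha$. For $r\le4$ it therefore suffices to obtain separations $\tau$ of each of the orders
$$\min\{\alpha',\sqrt{\alpha'}\,n^{-\kappa}\},\qquad\min\{\alpha',(\pi')^{1/2+\kappa}\},\qquad\min\{\alpha',\sqrt{\alpha'}\,(\pi')^{2\kappa}\},\tag{14}$$
the first of them within $\mathcal P_I$. We assume $r\le4$ until Step 5.

**2. A family of models.** Split $\{2,\dots,p\}$ into sets $J_1,J_2$, each of size at least $p/3$. Let $u$ be a random $k'$-direction in $J_1$, and let $v$ be an independent random $k$-direction in $J_2$.

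Each row has a type $H\sim\operatorname{Bernoulli}(\eta)$, where $\eta<1$. Put
$$\omega=\eta^\kappa,\qquad T_0^2=\frac{1-\omega}{1-\eta},\qquad T_1^2=\frac\omega\eta=\eta^{-2/r}.$$
Then $\mathbb ET_H^2=1$ and $\mathbb ET_H^r\le2$. Rows of type 1 have frequency $\eta$ but carry a share $\omega$ of the variance.

Given $H=h$, let $X=T_hG$, where $G\sim\mathcal N(0,\Gamma_h)$. The matrix $\Gamma_h$ is the identity on the orthogonal complement of $e_1,u,v$. In the orthonormal basis $(e_1,u,v)$ of their span, it equals
$$\begin{pmatrix}1&A_h&B_h\\A_h&1&D_h\\B_h&D_h&1\end{pmatrix},\qquad|A_h|,|B_h|,|D_h|\le\frac14,\qquad A_0=D_0=0.$$
Let $\epsilon\sim\mathcal N(0,1)$ be independent of $(H,G)$, and let
$$\beta^0=-\tau e_1+xu+yv.$$

The eigenvalues of $\Gamma_h$ lie in $[1/2,3/2]$, and its diagonal entries equal one. A standard normal variable has $L^r$ norm at most $\sqrt r$, so $\|X^Tz\|_{L^r}\le\sqrt{3r}\,\|z\|_2$. Thus Assumptions 1 and 2 hold, the covariates are centered with unit variances, and $\|\beta^0\|_0\le s$.

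We have $\Sigma=(1-\omega)\Gamma_0+\omega\Gamma_1$. Suppose that
$$(1-\omega)B_0+\omega B_1=\omega^2A_1D_1.\tag{15}$$
Then $\Sigma(e_1-\omega A_1u)=(1-\omega^2A_1^2)e_1$. Hence $\|\theta\|_0\le k'+1\le s_\theta$, and the model belongs to $\mathcal P$.

The first prior is the law of this model over $(u,v)$. The second is obtained by replacing $Y$ with $-Y$, which changes the sign of $\beta^0$.

**3. Hiding the directions.** We may assume that $(H,G,Y)$ is observed, since the data are a function of it.

Fix $u$ and apply Lemma 8 with $Z=G_{J_2}$ and $W=(G_1,G_{J_1},Y)$. Given $H=h$, the squared multiple correlation of $v^TG$ with $(G_1,G_{J_1})$ is at most $\frac43(B_h^2+D_h^2)\le\frac16$. Its conditional precision is therefore at most $1+2(B_h^2+D_h^2)$. Observing $Y$ adds $T_h^2y^2$ to this precision. So the quantity $\Lambda$ in Lemma 8 satisfies
$$\Lambda_v\le y^2+2B_0^2+\eta/4.$$

After replacing $G_{J_2}$ by independent noise, apply Lemma 8 with $Z=G_{J_1}$ and $W=(G_1,Y)$. Conditioning also on the original $v^TG$ can only increase the precision of $u^TG$. The same calculation then gives
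$$\Lambda_u\le x^2+\eta/4.$$

Both applications are valid provided that
$$y^2+2B_0^2+\eta/4\le c_\nu\alpha',\qquad x^2+\eta/4\le c_\nu\pi'.\tag{16}$$
In that case each mixture is within total variation $1/5$ of a law consisting of $n$ copies of $(H,G_1,\pm Y)$ and independent noise.

Given $H=h$, the covariance of $G_1$ and $Y$ is $T_h(-\tau+xA_h+yB_h)$. The conditional law of $(G_1,Y)$ is therefore unchanged by $Y\mapsto-Y$ whenever
$$\tau=xA_h+yB_h.\tag{17}$$
It follows that the two mixtures are within total variation $1/2$ in either of two situations:

- (17) holds for both values of $h$;
- (17) holds for $h=0$ and $n\eta\le1/10$, so that a row of type 1 appears with probability at most $1/10$.

**4. Three choices of parameters.** Let $\gamma>0$ be a small constant depending on $\nu$.

*(I) Unobserved rows cancel a correlation.* Take $\eta=\gamma/n$, $A_1=D_1=x=0$ and
$$y=\gamma\sqrt{\alpha'},\qquad B_0=\gamma\min\{\sqrt{\alpha'},\omega\},\qquad B_1=-\frac{1-\omega}\omega B_0,\qquad\tau=yB_0.$$
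Here $|B_1|\le\gamma$ and $\Sigma=I$. Equation (17) holds for $h=0$, and $n\eta=\gamma$.

*(II) Observed rows exchange a dense correlation for a sparse one.* Take $\eta=\gamma\pi'$, $A_1=1/4$, $D_1=0$ and
$$\tau=\gamma^2\min\{\alpha',\omega\sqrt\eta\},\qquad y=B_0=\sqrt\tau,\qquad B_1=-\frac{1-\omega}\omega B_0,\qquad x=\frac{4\tau}\omega.$$
Since $\sqrt\eta\le\omega$, we have $|B_1|\le\gamma$. Both sides of (15) vanish. Equation (17) is immediate for $h=0$, and for $h=1$ it reads $\tau=\tau/\omega-(1-\omega)\tau/\omega$. Finally, $x^2\le16\gamma^4\eta$.

*(III) Observed rows route a dense correlation through a sparse direction.* Take $\eta=\gamma\pi'$, $x=0$ and
$$y=\gamma\sqrt{\alpha'},\qquad B_0=B_1=\gamma\min\{\sqrt{\alpha'},\omega^2\},\qquad A_1=D_1=\frac{\sqrt{B_0}}\omega,\qquad\tau=yB_0.$$
Here $A_1\le\sqrt\gamma$. Both sides of (15) equal $B_0$, and (17) holds for both values of $h$.

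In all three cases,
$$y^2\le\gamma^2\alpha',\qquad B_0^2\le\gamma^2\alpha',\qquad\eta\le\gamma\pi'\le\gamma\alpha',\qquad x^2\le16\gamma^4\eta.$$
So, for small $\gamma$, condition (16) holds and all correlations are at most $1/4$ in absolute value. The three values of $\tau$ have the three orders in (14). This proves both lower bounds for $r\le4$.

**5. The case $r>4$.** Now $\kappa=1/2$, and the claimed rates are of order $n^{-1/2}+\pi'$ on $\mathcal P$ and $n^{-1/2}$ on $\mathcal P_I$. Only the term $\pi'$ remains, and it comes from the Gaussian construction of [4, 15].

In the notation above, take $\eta=\omega=0$, so that only type 0 occurs, and let $v$ be a random $k'$-direction. Set
$$x=0,\qquad y=B_0=\gamma\sqrt{\pi'},\qquad\tau=yB_0.$$
The design is Gaussian, so it satisfies Assumption 1. The vector $\theta$ is proportional to $e_1-B_0v$, so it is $s_\theta$-sparse. Since $\Lambda_v\le3\gamma^2\pi'$, Lemma 8 applies with $k'$ in place of $k$, and (17) holds. Step 1 gives $\mathcal L(\mathcal P)\gtrsim\pi'$. ∎

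## References

[1] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 2014.

[2] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 2014.

[3] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2014.

[4] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 2017.

[5] A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46, 2018.

[6] P. C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 2022.

[7] J. Bradic, J. Fan and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50, 2022.

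[8] J. Bradic, V. Chernozhukov, W. K. Newey and Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

[9] M. Caner and A. B. Kock. Asymptotically honest confidence regions for high dimensional parameters by the desparsified conservative lasso. *J. Econometrics* 203, 2018.

[10] D. Lim, P. Min, J. H. W. Tan and J. Wei. Honest inference for high-dimensional linear models. arXiv:2610.16503, 2026.

[11] K. Zhou, X. Zhang, W. Zhang and D. Wang. Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669, 2026.

[12] L. Voltarelli and R. I. Oliveira. Debiasing the lasso under weaker tail assumptions. arXiv:2608.04800, 2026.

[13] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.

[14] Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett and M. Jordan. Optimal mean estimation without a variance. *COLT*, 2022.

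[15] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.

[16] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132, 1997.

[17] A. Nazin, A. Nemirovsky, A. Tsybakov and A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. *Autom. Remote Control* 80, 2019.

[18] A. Agarwal, S. Negahban and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*, 2012.

[19] A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Inf. Inference* 12, 2023.

[20] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[21] V. Gupta, C. Jung, G. Noarov, M. M. Pai and A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.

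[22] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19, 2017.

[23] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.

[24] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[25] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[26] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
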